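# Prognostic Sufficient Confounders for Continuous Treatments: Oracle Inference from Overlapping Dose Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting only for the covariate information that predicts the outcome can reduce variance and weaken the positivity requirement, but that information has to be learned. We study a continuous treatment with a bounded outcome whose conditional mean is $g\{t,z(X)\}$, where the link $g$, the nonlinear map $z$ and its dimension $d$ are unknown. In place of positivity, we assume that each subject can receive the doses in a window of width of order $\epsilon$, and that at each value of $z(X)$ these windows overlap and cover the dose range. If the link is smooth and distinct curves $g(\cdot,u)$ have bounded order of contact, the dose-response curve is identified. Under further smoothness, support and entropy conditions, we construct an estimator that, for fixed $\epsilon$, is first-order equivalent to the augmented inverse probability weighting estimator that knows $z$, $g$ and the reduced propensity score. The full-covariate propensity score is neither estimated nor assumed smooth. We then let the windows shrink, for links that are $q$ times differentiable in the dose and whose curves are determined by $d$ Taylor coefficients. In an explicit range of smoothness and window widths, the minimax rate is $n^{-q/(2q+1)}+n^{-1/2}\epsilon^{-d}$, and oracle equivalence at bandwidth $h$ is possible if and only if $\epsilon^{2d}/h\to\infty$.

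## 1 Introduction

Standard estimators of the dose-response curve $\mu(t)=E\{Y(t)\}$ require every subject to have some chance of receiving every dose (Kennedy et al., 2017; Colangelo and Lee, 2025). This positivity condition is hard to defend when the covariate $X$ is rich. A detailed patient record, for example, may determine the prescribed dose to within a narrow range. Even when positivity holds, covariates that predict only the dose inflate the variance.

Choi, Tang and Li (2026) use nonlinear sufficient dimension reduction (SDR) to replace $X$ by a low-dimensional sufficient confounder $Z=z(X)$. The reductions they estimate preserve the law of the treatment $T$ given $X$. They therefore need full positivity and cannot lower the leading variance of augmented inverse probability weighting (AIPW). The authors show that a purely *prognostic* confounder, which retains only the information about the outcome, can lower it. They leave open how to estimate such a confounder, which is a nonlinear partial SDR problem with a continuous conditioning variable. They also leave open the effect of selecting its dimension. We address both questions for conditional means, and determine when the benefits of a known prognostic confounder survive its estimation.

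For discrete treatments, these benefits are well documented (Hansen, 2008; Rotnitzky and Smucler, 2020; D'Amour et al., 2021; Clivio et al., 2026). Luo, Zhu and Ghosh (2017) estimate a linear prognostic reduction under weakened overlap, and Wu and Fukumizu (2022) identify a nonlinear one in a latent variable model. Benkeser, Cai and van der Laan (2020) and Christgau and Hansen (2024) fit the propensity score on a learned summary of the outcome regression.

For continuous treatments without positivity, Verdinelli and Wasserman (2026) give bounds. Zhang, Chen and Giessing (2024) obtain point identification when individual derivative effects are uncorrelated with the conditional treatment density, as in additive models; see also Zhang and Chen (2025). We allow that correlation, and we allow individual curves to cross. We do require overlap given the unknown $Z$, so neither set of assumptions contains the other.

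We make four contributions. First, for smooth links with bounded order of contact and overlapping dose windows, we prove that prediction error on the observed data controls prediction error at all doses. Second, we construct a correction to the inverse probability weights that removes the first-order effect of estimating $z$. Third, under smoothness, support, entropy and rate conditions, we obtain an estimator that selects $d$, recovers $z$ up to a change of coordinates, and has the oracle limiting distribution. Finally, when curves are determined by $d$ Taylor coefficients, we prove lower bounds that match its rate and its requirement on the window width.

Several ingredients have precedents. Choosing weights to minimize worst-case imbalance over plausible regression errors is due to Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021); see also Kallus (2020). Comparing groups through a connected design is familiar from fixed-effect models (Jochmans and Weidner, 2019). Here the groups to be connected lie in level sets of an unknown function, and the model is nonlinear.

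Section 2 gives the model, the identification result and the corrected weights. Section 3 defines the estimator, and Section 4 develops its asymptotic theory. Section 5 gives the lower bounds, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Dose-response Curve and Prognostic Confounders

We observe $n$ independent copies of $(Y,T,X)$, with $Y=Y(T)$, $T\in[0,1]$ and $X\in\Omega_X\subset\mathbb R^p$. The law $P$ may change with $n$. All asymptotic results hold along any sequence of laws that satisfies the assumptions with fixed constants. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $P$, the window width $\epsilon$ or the bandwidth $h$. We write $\|f\|_P^2=E(f^2)$.

### 2.1 Model and Assumptions

Fix integers $q\ge k\ge1$ and $s\ge2$. Let $\mathcal G_d(L)$ consist of the functions $g:[0,1]\times[-1,2]^d\to\mathbb R$ with two properties. First, all mixed derivatives of order at most $q$ in $t$ and at most $s+1$ in $u$ are continuous and bounded by $L$. Second,

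$$
\max_{0\le i<k}\big|\partial_t^ig(t,u)-\partial_t^ig(t,v)\big|\ge |u-v|/L\qquad\text{for all }t,u,v. \tag{2.1}
$$

Condition (2.1) says that $k$ Taylor coefficients at any dose distinguish the curves $g(\cdot,u)$. For $k=1$ the curves do not cross. For $k=2$ they may cross but are never tangent. Necessarily $d\le k$. An example with $k=d$ is $\sum_{i=1}^d u_it^{i-1}$ plus any smooth function of $t$ and any sufficiently small smooth function of $(t,u)$.

**Assumption 1** (Prognostic confounder). $|Y|\le B$. For some $d\le k$, $g\in\mathcal G_d(L)$ and measurable $z:\Omega_X\to[0,1]^d$, the function $m(t,x)=g\{t,z(x)\}$ satisfies
$$E\{Y(t)\mid X\}=m(t,X)\ \text{ for all }t,\qquad E(Y\mid T,X)=m(T,X).$$

**Assumption 2** (Support). The support $\Omega_Z$ of $Z=z(X)$ is convex and contains a ball of radius $c_0$. For a constant $\kappa\ge d$, we have $P(|Z-u|\le\delta)\ge c_0\delta^\kappa$ for all $u\in\Omega_Z$ and $0<\delta\le1$.

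**Assumption 3** (Overlapping windows). Let $J\ge2$ be an integer, $\epsilon=1/J$ and $I_j=[(j-1)\epsilon,j\epsilon]$. The conditional density $f_{T|X}$ is at most $1/(c_0\epsilon)$. There is a measurable partition $A_1,\dots,A_{J-1}$ of $\Omega_X$ such that, for each $j$,
$$
f_{T|X}(t|x)\ge c_0/\epsilon\quad(x\in A_j,\ t\in I_j\cup I_{j+1}),\qquad p_j(Z):=P(X\in A_j\mid Z)\ge c_0\epsilon .
$$

The first equality in Assumption 1 is the conditional mean version of the prognostic condition of Choi, Tang and Li (2026). The second is the usual consequence of consistency and ignorability. Assumption 2 allows the density of $Z$ to vanish polynomially at the boundary.

For $J=2$, Assumption 3 is ordinary positivity with a bounded density. For large $J$ it permits severe violations. Suppose that $T$ is uniform on $[S(X)-2\epsilon,S(X)+2\epsilon]\cap[0,1]$, where $S$ is any measurable dosing rule with values in $[0,1]$ whose density given $Z$ is bounded above and below. Then Assumption 3 holds, although each dose is available to only a fraction $O(\epsilon)$ of the population. In general the assumption implies
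$$f_{T|Z}(t|u)=E\{f_{T|X}(t|X)\mid Z=u\}\ge c_0^2 .$$
Neither $\epsilon$ nor the partition needs to be known.

### 2.2 Identification of the Curve and the Confounder

Call $\tilde m(t,x)=\tilde g\{t,\tilde z(x)\}$ a *candidate of dimension* $\tilde d$ if $\tilde g\in\mathcal G_{\tilde d}(2L)$ and $\tilde z:\Omega_X\to[0,1]^{\tilde d}$ is measurable. No overlap condition is imposed on $\tilde z$.

**Theorem 2.1.** *Suppose Assumptions 1 and 3 hold, and let $\tilde m$ be any candidate.*

*(i) We have*
$$E\int_0^1\{\tilde m(t,X)-m(t,X)\}^2dt\le C\epsilon^{-2k}\|\tilde m-m\|_P^2 .$$

*(ii) If Assumption 2 also holds and $\epsilon^{-k}\|\tilde m-m\|_P\le\rho\le c$, then $\tilde d\ge d$. Moreover, there is a map $\phi:\Omega_Z\to\mathbb R^{\tilde d}$ such that*
$$c|u-v|\le|\phi(u)-\phi(v)|\le C|u-v|,\qquad E|\tilde z(X)-\phi(Z)|^2\le C\rho^2 .$$

By part (i) and continuity in $t$, any candidate that agrees with the observed regression satisfies $E\tilde m(t,X)=\mu(t)$ for all $t$. The dose-response curve is therefore identified. By part (ii), an accurate predictor of this form also estimates the prognostic confounder, up to a bi-Lipschitz change of coordinates.

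### 2.3 Weights That Correct for an Estimated Confounder

Fix a dose $t_0\in(0,1)$. Let $K$ be a $q$ times continuously differentiable kernel of order $q$ supported on $[-1,1]$, and let $K_h(t)=K(t/h)/h$ with $h<\min(t_0,1-t_0)$. Define
$$
\mathcal Kf(x)=\int K_h(t-t_0)f(t,x)\,dt,\qquad \mu_h=E\,\mathcal Km(X),\qquad
\gamma_Z(t,x)=\frac{K_h(t-t_0)}{f_{T|Z}\{t|z(x)\}} .
$$
Then $|\mu_h-\mu(t_0)|\le C_Kh^q$, where $C_K=L\int|v^qK(v)|\,dv/q!$.

The weight $\gamma_Z$ protects AIPW against errors in $g$, but in general not against errors in $z$. The next theorem repairs this. Put
$$
\theta=\frac{2(1-1/s)}{2+1/q+\kappa/s},\qquad
\mathcal B(\rho)=\begin{cases}\epsilon^{-k}\rho^{1+\theta},&k>d,\\ \min\{\epsilon^{-k}\rho^{1+\theta},\ \rho^{1+\theta(1-d/q)}\},&k=d.\end{cases}
$$

**Theorem 2.2.** *Suppose Assumptions 1–3 hold. There is a function $\alpha(t,x)$ with $|\alpha|\le C\epsilon^{-k}$ such that $\gamma^*=\gamma_Z+\alpha$ has the following property. For every candidate $\tilde m$ of dimension $d$ with $\epsilon^{-k}\|\tilde m-m\|_P\le\rho\le c$,*
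$$
\Big|E\big[\mathcal K\tilde m(X)+\gamma^*(T,X)\{Y-\tilde m(T,X)\}\big]-\mu_h\Big|\le C\,\mathcal B(\rho).
$$

The second moment of $\gamma_Z$ is typically of order $1/h$, because it uses only the observations near $t_0$. The correction $\alpha$ uses observations at every dose, and its bound does not involve $h$. It is thus negligible when $\epsilon^{2k}\gg h$. This is why, with a continuous treatment, the confounder can be learned at no first-order cost.

## 3 Prognostic AIPW Estimation

The weight $\gamma^*$ depends on $f_{T|X}$, which may be arbitrarily rough, so we use it only in the analysis. The estimator instead looks for small weights under which all well-fitting regressions give nearly the same AIPW estimate.

**Assumption 4** (Complexity). For $j\le k$, $\mathcal Z_j$ is a known, possibly empty, class of maps $\Omega_X\to[0,1]^j$, and $z\in\mathcal Z_d$. For some $\nu$ with $1/q+k/s<2\nu<2$, the covering numbers satisfy
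$$\log N\{\delta,\mathcal Z_j,L_2(Q)\}\le c_0^{-1}\delta^{-2\nu}$$
for every probability measure $Q$ and $0<\delta\le1$.

The covering bound holds with some $\nu<1$ for Hölder and Sobolev balls of smoothness above $p/2$ on a cube, and for balls in a Gaussian reproducing kernel Hilbert space on a compact set. We assume the usual measurability of suprema and selections.

Let $\mathcal M_j$ be the set of candidates of dimension $j$ with $\tilde z\in\mathcal Z_j$, and let $\mathcal M=\bigcup_j\mathcal M_j$. Take $n$ even and split the sample into two halves, with sample averages $\mathbb P_1$ and $\mathbb P_2$. Given a tolerance $r_n$, carry out Steps 1 and 2 for $l=1,2$.

**Step 1.** Using the other half of the sample, form the set of near least squares fits
$$\mathcal S_l=\Big\{\tilde m\in\mathcal M:\ \mathbb P_{3-l}(Y-\tilde m)^2\le\inf_{f\in\mathcal M}\mathbb P_{3-l}(Y-f)^2+r_n^2\Big\}.$$
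Let $\hat d_l$ be the smallest $j$ for which $\mathcal S_l\cap\mathcal M_j$ is nonempty, and call this intersection $\mathcal C_l$. Using the same half, choose any $\hat m_l(t,x)=\hat g_l\{t,\hat z_l(x)\}$ in $\mathcal C_l$.

**Step 2.** For a vector $\gamma$ of weights on the $l$th half, set
$$
\Psi_l(\tilde m,\gamma)=\mathbb P_l\{\mathcal K\tilde m+\gamma(Y-\tilde m)\},\qquad
\mathcal I_l(\gamma)=\sup_{m_1,m_2\in\mathcal C_l}|\Psi_l(m_1,\gamma)-\Psi_l(m_2,\gamma)| .
$$
Let $\hat\gamma_l$ minimize the strictly convex function
$$n(\log n)^2\,\mathcal I_l(\gamma)^2+\mathbb P_l\gamma^2. \tag{3.1}$$

**Step 3.** Set $\hat\mu=\frac12\sum_{l=1}^2\Psi_l(\hat m_l,\hat\gamma_l)$.

The outcomes cancel in $\mathcal I_l$, so $\hat\gamma_l$ does not depend on the outcomes in the $l$th half.

## 4 Asymptotic Analysis for Prognostic AIPW

### 4.1 Convergence Rate

Let $\rho_n=\epsilon^{-k}r_n$ and $s_n=(nh)^{-1/2}+n^{-1/2}\epsilon^{-k}$.

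**Assumption 5** (Rates).
(a) $nh^{2q+1}=O(1)$ and $nh^{2q+1}(\log n)^2\to\infty$.
(b) $r_nn^{1/(2+2\nu)}\to\infty$ and $\mathcal B(\rho_n)\log n=o(s_n)$.

Part (a) allows the rate-optimal bandwidth and mild undersmoothing. Part (b) is made explicit in Section 4.3.

**Theorem 4.1.** *Under Assumptions 1–5,*
$$\hat\mu-\mu(t_0)=O_p(s_n).$$
*Moreover, with probability tending to one, $\hat d_l=d$ and $\int|\hat z_l-\phi_l\circ z|^2dP_X\le C\rho_n^2$ for some bi-Lipschitz map $\phi_l$, $l=1,2$.*

**Corollary 4.1.** *Under Assumptions 1–5, the interval centered at $\hat\mu$ with half-length*
$$
\frac12\sum_{l=1}^2\Big[\mathcal I_l(\hat\gamma_l)+2B\{n^{-1}\log(4/\alpha_0)\,\mathbb P_l\hat\gamma_l^2\}^{1/2}\Big]+C_Kh^q+n^{-1/2}\log n
$$
*covers $\mu(t_0)$ with probability at least $1-\alpha_0-o(1)$ and has length $O_p(s_n)$.*

### 4.2 Asymptotic Distribution

We say that an estimator $\hat\mu$ has the *oracle expansion* if
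$$
\hat\mu=\mu_h+\frac1n\sum_{i=1}^n\frac{K_h(T_i-t_0)}{f_{T|Z}(T_i|Z_i)}\{Y_i-g(T_i,Z_i)\}+o_p\{(nh)^{-1/2}\}. \tag{4.1}
$$
This is the expansion of AIPW computed with the true $z$, $g$ and $f_{T|Z}$. Its variance is governed by
$$V_Z(t)=E\left\{\frac{\mathrm{var}(Y\mid T=t,Z)}{f_{T|Z}(t|Z)}\right\},\qquad R(K)=\int K^2 .$$

**Assumption 6** (Reduced propensity score). On $[t_0-c_0,t_0+c_0]\times\Omega_Z$, the function $f_{T|Z}$ and its Lipschitz constant are at most $1/c_0$.

**Theorem 4.2.** *Suppose Assumptions 1–6 hold and $\epsilon^{2k}/h\to\infty$. Then $\hat\mu$ has the oracle expansion. If also $V_Z(t)\to V$ uniformly over $|t-t_0|\le h$, then*
$$
(nh)^{1/2}(\hat\mu-\mu_h)\xrightarrow{d}N\{0,R(K)V\},\qquad
\frac h2\sum_{l=1}^2\mathbb P_l\{\hat\gamma_l^2(Y-\hat m_l)^2\}\xrightarrow{p}R(K)V .
$$

To compare with full-covariate adjustment, suppose that $\mathrm{var}(Y\mid T,X)=\sigma^2(T,Z)>0$. Full-covariate AIPW, and the dimension-reduced AIPW of Choi, Tang and Li (2026), have the variance constant $V_X(t)=E\{\sigma^2(t,Z)/f_{T|X}(t|X)\}$. By Jensen's inequality, $V_Z(t)<V_X(t)$ unless $f_{T|X}(t|X)=f_{T|Z}(t|Z)$ almost surely. Theorem 4.2 attains this entire reduction without knowledge of $z$. It also applies when some subjects cannot receive the dose, in which case $V_X(t)=\infty$.

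### 4.3 Explicit Rate Conditions

For windows of fixed width, one tolerance works for every class in Assumption 4.

**Corollary 4.2.** *Suppose a fixed law satisfies Assumptions 1–4 and 6, $s\ge q(\kappa+2)$, and $V_Z$ is continuous at $t_0$. With $r_n=n^{-1/4}$ and $h=(n\log n)^{-1/(2q+1)}$,*
$$(nh)^{1/2}\{\hat\mu-\mu(t_0)\}\xrightarrow{d}N\{0,R(K)V_Z(t_0)\}.$$

The next corollary allows the treatment to become nearly deterministic given $X$.

**Corollary 4.3.** *Suppose Assumptions 1–4 and 5(a) hold with $k=d$, and take $r_n=n^{-1/(2+2\nu)}\log n$. Let $\epsilon\ge n^{-\tau}$, where $0<\tau<1/(2d)$ and*
$$
\Big\{1+\theta\Big(1-\frac dq\Big)\Big\}\Big(\frac1{2+2\nu}-d\tau\Big)>\min\Big(\frac q{2q+1},\ \frac12-d\tau\Big). \tag{4.2}
$$
*Then Assumption 5(b) holds. In particular, for $h=n^{-1/(2q+1)}$,*
$$\hat\mu-\mu(t_0)=O_p\big(n^{-q/(2q+1)}+n^{-1/2}\epsilon^{-d}\big). \tag{4.3}$$

For each $\tau<1/(2d)$, condition (4.2) holds when $q$, $s$ and $1/\nu$ are large, since its left side tends to $1-2d\tau$. The two terms of (4.3) are equal at $\tau_0=1/\{2d(2q+1)\}$. For any $q>d$, condition (4.2) holds for some $\tau>\tau_0$ when $s$ is large and $2\nu$ is close to $1/q$. Indeed, the limit of its left side at $\tau_0$ is at least $(2q+3)(2q-1)/\{2(2q+1)^2\}$, which exceeds $q/(2q+1)$.

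## 5 Lower Bounds

Let $k=d$ and $\Omega_X=[0,1]^p$ with $p>d$. Suppose that, for some integer $r$, the class $\mathcal Z_d$ contains every smooth map into $[0,1]^d$ in a fixed $C^r$ neighborhood of $x\mapsto(x_1,\dots,x_d)$. A large enough Hölder ball has this property. Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1–3 and 6 with $z\in\mathcal Z_d$ and $\epsilon=\epsilon_n$.

**Theorem 5.1.** *In this setting, suppose that the constants $L$, $B$ and $1/c_0$ are sufficiently large.*

*(i) For all large $n$, every estimator $\tilde\mu$ satisfies*
$$
\sup_{P\in\mathcal P_n}P\Big[|\tilde\mu-\mu(t_0)|\ge c\min\{1,\ n^{-q/(2q+1)}+n^{-1/2}\epsilon^{-d}\}\Big]\ge\frac14 .
$$

*(ii) If $h\to0$, $nh\to\infty$ and $\epsilon^{2d}/h\not\to\infty$, then no estimator has the oracle expansion along every sequence $P_n\in\mathcal P_n$.*

*Both statements remain true if the law of $(T,X)$ is known.*

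Thus, in the range covered by Corollary 4.3, the rate (4.3) is minimax, and the oracle expansion is attainable if and only if $\epsilon^{2d}/h\to\infty$. The estimator achieves both without knowing $\epsilon$.

Part (i) also shows that overlap given a prognostic confounder is not enough when the confounder is unknown. Every law in $\mathcal P_n$ has $f_{T|Z}\ge c_0^2$, yet uniformly consistent estimation is impossible if $n\epsilon^{2d}$ stays bounded.

## 6 Discussion

The structural dimension has a role beyond the smoothing of nuisance functions. In the setting of Section 5, it determines how much the dose must vary among subjects with the same covariates. The oracle expansion needs windows much wider than $h^{1/(2d)}$, and uniform consistency needs windows much wider than $n^{-1/(2d)}$.

The results have several limitations. The estimator involves optimization over a nonconvex function class, and we provide no efficient algorithm or numerical study. It relies on Assumption 1, including at doses that a subject cannot receive. We do not determine the minimax rate when $k>d$ or when Assumption 5(b) fails. Finally, (4.1) is an oracle comparison for a given kernel and bandwidth, and we do not claim that its constant is optimal among all smoothing methods.

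## Appendix A: Proof of Theorem 2.1

Write $\|F\|_I^2=|I|^{-1}\int_IF^2$ and $\|F\|=\|F\|_{[0,1]}$. The symbol $\nabla$ denotes the gradient in $u$, and $D=\nabla g$.

### A.1 Two Elementary Lemmas

**Lemma A.1.** *Let $\tilde g\in\mathcal G_j(2L)$. Let $F=\tilde g(\cdot,u)-\tilde g(\cdot,v)$ and $\lambda=|u-v|$, or let $F=b^\top\nabla\tilde g(\cdot,u)$ and $\lambda=|b|$. For every interval $I\subset[0,1]$,*
$$\|F\|_I\ge c\lambda|I|^{k-1},\qquad \sup_I|F|\le C\|F\|_I .$$

*Proof.* In both cases $\max_{i<k}|F^{(i)}(t)|\ge c\lambda$ and $\max_{i\le k}|F^{(i)}(t)|\le C\lambda$ for all $t$. Let $F_0$ be the Taylor polynomial of degree $k-1$ at the left endpoint $t_1$ of $I$. Equivalence of norms on polynomials gives
$$\|F_0\|_I\asymp\sup_I|F_0|\asymp\max_{i<k}|F^{(i)}(t_1)|\,|I|^i\ge c\lambda|I|^{k-1}.$$
Since $\sup_I|F-F_0|\le C\lambda|I|^k$, both claims follow when $|I|$ is at most a small constant. For a longer interval, a subinterval of that constant length gives $\|F\|_I\ge c\lambda$, which suffices. ∎

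The second lemma is a form of the Landau–Kolmogorov inequality.

**Lemma A.2.** *Let $\Omega$ be a convex subset of a unit cube that contains a ball of radius $c$. If $F$ and its derivatives up to order $r$ are bounded by $C$ on $\Omega$, then its derivatives of order $i\le r$ are bounded by $C'\|F\|_\infty^{1-i/r}$.*

*Proof.* Let $i<r$, $u\in\Omega$ and $0<\delta\le1$. Shrinking the ball toward $u$ gives a ball in $\Omega$ of radius $c\delta$ within distance $C\delta$ of $u$. On it, the Taylor polynomial of degree $r-1$ at $u$ is bounded by $\|F\|_\infty+C\delta^r$. By equivalence of norms, the derivatives of order $i$ at $u$ are at most $C\delta^{-i}(\|F\|_\infty+\delta^r)$. Take $\delta=\min(1,\|F\|_\infty^{1/r})$. ∎

### A.2 Proof of Part (i)

Let $f=\tilde m-m$, and define
$$
\eta(x)=\|f(\cdot,x)\|,\qquad e(x)^2=\int f(t,x)^2f_{T|X}(t|x)\,dt,
$$
$$
\bar e(u)^2=E\{e(X)^2\mid Z=u\},\qquad e_j(u)^2=E\{e(X)^2\mid Z=u,\,X\in A_j\}.
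$$
Assumption 3 gives $\sum_je_j^2\le\bar e^2/(c_0\epsilon)$. Hence $\sum_je_j\le C\bar e/\epsilon$ by the Cauchy–Schwarz inequality.

Fix $u$ outside a null set. For $i\le J$, let $v_i$ minimize $\|\tilde g(\cdot,v)-g(\cdot,u)\|_{I_i}$ over $v\in[0,1]^{\tilde d}$. If $x\in A_j$, $z(x)=u$ and $i\in\{j,j+1\}$, then
$$
\|\tilde g(\cdot,v_i)-g(\cdot,u)\|_{I_i}\le\|f(\cdot,x)\|_{I_i}\le Ce(x). \tag{A.1}
$$
The triangle inequality and Lemma A.1 then give $|\tilde z(x)-v_i|\le C\epsilon^{1-k}e(x)$ for these two values of $i$. Averaging over such $x$ yields $|v_{j+1}-v_j|\le C\epsilon^{1-k}e_j(u)$. Summing along the chain, we obtain for every $i\le J$ and every $x$ with $z(x)=u$ that
$$|\tilde z(x)-v_i|\le C\epsilon^{1-k}\Big\{e(x)+\sum_je_j(u)\Big\}.$$

Averaging also bounds the left side of (A.1) by $C\sum_je_j(u)$ for every $i$. Since $\tilde g$ is Lipschitz, the right side of the last display therefore bounds $\|f(\cdot,x)\|_{I_i}$ for every $i$, with a larger $C$. It follows that
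$$
\eta(X)\le C\epsilon^{-k}\{\epsilon\,e(X)+\bar e(Z)\}\quad\text{almost surely.} \tag{A.2}
$$
Part (i) follows because $Ee(X)^2=E\bar e(Z)^2=\|f\|_P^2$. ∎

### A.3 Part (ii) and a Linearization

**Lemma A.3.** *Under the conditions of Theorem 2.1(ii), its conclusions hold. If $\tilde d=d$, there are also bounded measurable functions $a$ and $b$ such that*
$$
f(t,x)=a\{t,z(x)\}+D\{t,z(x)\}^\top b(x)+\mathcal R(t,x), \tag{A.3}
$$
*where, for $0\le i\le q$ and almost every $x$,*
$$
\|\mathcal R(\cdot,x)\|_{C^i}\le C\{\rho^{\theta(1-i/q)}\eta(x)+\eta(x)^2\},\qquad
\sup_t|f(t,x)|\le C\{\rho^\theta+\eta(x)\}. \tag{A.4}
$$

*Proof. Step 1: the change of coordinates.* Let $\delta(u)=\min_{v\in[0,1]^{\tilde d}}\|\tilde g(\cdot,v)-g(\cdot,u)\|$, attained at $v_0$. This function is Lipschitz. Also $\delta(Z)\le\eta(X)$, so $E\delta(Z)^2\le C\rho^2$ by part (i). Assumption 2 then gives $\sup_{\Omega_Z}\delta\le C\rho^{2/(2+\kappa)}$.

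For $u$ in a small neighborhood of $\Omega_Z$, minimize $Q_u(v)=\frac12\|\tilde g(\cdot,v)-g(\cdot,u)\|^2$ over $[-1,2]^{\tilde d}$. By Lemma A.1, all minimizers lie in a ball of radius $C\delta(u)$ about $v_0$, which is interior to the cube. On this ball, the Hessian of $Q_u$ equals $\int\nabla\tilde g\,\nabla\tilde g^\top dt+O\{\delta(u)\}$. Its eigenvalues are at least $c$, again by Lemma A.1. The minimizer $\phi(u)$ is therefore unique, and hence continuous in $u$. The implicit function theorem, applied to the first-order condition, shows that $\phi$ has derivatives up to order $s$ bounded by $C$.

Put $a(t,u)=\tilde g\{t,\phi(u)\}-g(t,u)$ and $\Delta(x)=\tilde z(x)-\phi\{z(x)\}$. By minimality and Lemma A.1,
$$
\|a\{\cdot,z(x)\}\|\le\eta(x),\qquad|\Delta(x)|\le C\eta(x). \tag{A.5}
$$
In particular $E|\Delta(X)|^2\le C\rho^2$.

*Step 2: uniform bounds on $a$.* Let $M$ be the maximum of $|a|$ on $[0,1]\times\Omega_Z$. Lemma A.2 gives $|\partial_ta|\le CM^{1-1/q}$ and $|\nabla a|\le CM^{1-1/s}$. Hence $|a|\ge M/2$ at all points of this set that are within $cM^{1/q}$ in $t$ and $cM^{1/s}$ in $u$ of a maximizer. By Assumption 2 and (A.5),
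$$cM^{2+1/q+\kappa/s}\le E\|a(\cdot,Z)\|^2\le C\rho^2 .$$
Thus $|a|+|\nabla a|\le C\rho^\theta$. Applying Lemma A.2 in $t$ to $\nabla a$ gives $|\partial_t^i\nabla a|\le C\rho^{\theta(1-i/q)}$.

*Step 3: conclusion.* By convexity of $\Omega_Z$,
$$C|\phi(u)-\phi(v)|\ge\|\tilde g\{\cdot,\phi(u)\}-\tilde g\{\cdot,\phi(v)\}\|\ge(c-C\rho^\theta)|u-v| .$$
Likewise the Jacobian $\dot\phi$ satisfies $\dot\phi(u)^\top\nabla\tilde g\{t,\phi(u)\}=D(t,u)+\nabla a(t,u)$, so $|\dot\phi(u)v|\ge c|v|$ for all $v\in\mathbb R^d$. This proves $\tilde d\ge d$ and completes part (ii).

If $\tilde d=d$, set $b(x)=\dot\phi\{z(x)\}^{-1}\Delta(x)$, so that $|b|\le C\eta$. Then (A.3) holds with
$$\mathcal R=\nabla a^\top b+\{\tilde g(t,\phi+\Delta)-\tilde g(t,\phi)-\nabla\tilde g(t,\phi)^\top\Delta\}.$$
The term in braces and its first $q$ derivatives in $t$ are $O(|\Delta|^2)$. Together with $|f|\le|a|+C|\Delta|$, this gives (A.4). ∎

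## Appendix B: Proof of Theorem 2.2

*Step 1: construction.* With $u=z(x)$, define
$$
w(x)=\int K_h(t-t_0)D(t,u)\Big\{1-\frac{f_{T|X}(t|x)}{f_{T|Z}(t|u)}\Big\}dt,\qquad
\omega(x)=1+E(|\gamma_Z|\mid X=x).
$$
Then $E(w\mid Z)=0$, $|w|\le C\omega$, $\omega\le C/\epsilon$ and $E(\omega\mid Z)\le C$. The last two bounds and (A.2) imply
$$
E(\omega\eta^2)\le C\rho^2,\qquad E(\omega\eta)\le C\rho. \tag{B.1}
$$

Next let
$$
G_j(u)=\int_{I_j}D(t,u)D(t,u)^\top dt,\qquad \ell_j(t,u)=G_j(u)^{-1}D(t,u)\,1(t\in I_j),
$$
$$
H_j(Z)=E\{w(X)\,1(X\in A_1\cup\dots\cup A_j)\mid Z\}.
$$
We have $|H_j|\le C$ and $H_0=H_{J-1}=0$. By Lemma A.1, the eigenvalues of $G_j$ are at least $c\epsilon^{2k-1}$, and for a unit vector $v$,
$$\sup_t|v^\top\ell_j|^2\le C\|v^\top G_j^{-1}D\|_{I_j}^2=C\epsilon^{-1}v^\top G_j^{-1}v\le C\epsilon^{-2k}.$$

For $x\in A_j$ and $t\in I_j\cup I_{j+1}$, set
$$
\alpha(t,x)=\frac1{f_{T|X}(t|x)}\Big[w(x)^\top\ell_j(t,u)+\frac{H_j(u)^\top}{p_j(u)}\{\ell_{j+1}(t,u)-\ell_j(t,u)\}\Big], \tag{B.2}
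$$
and set $\alpha=0$ elsewhere. The preceding bounds and Assumption 3 give $|\alpha|\le C\epsilon^{-k}$.

*Step 2: exact balance of the linear terms.* Let $f_0(t,x)=a\{t,z(x)\}+D\{t,z(x)\}^\top b(x)$ with $a$ and $b$ bounded. By the definitions of $\gamma_Z$ and $w$,
$$E(\mathcal Kf_0-\gamma_Zf_0)=E(w^\top b).$$
Put $\beta_j(u)=\int\ell_j(t,u)a(t,u)\,dt$. Then $\int\ell_j(t,u)f_0(t,x)\,dt=\beta_j(u)+b(x)$ for every $j$. Consequently,
$$
E(\alpha f_0\mid Z)=E(w^\top b\mid Z)+\sum_{j=1}^{J-1}\big\{(H_j-H_{j-1})^\top\beta_j+H_j^\top(\beta_{j+1}-\beta_j)\big\}.
$$
The sum telescopes to $H_{J-1}^\top\beta_J-H_0^\top\beta_1=0$. Therefore $E(\mathcal Kf_0-\gamma^*f_0)=0$.

*Step 3: the remainder.* By Step 2 and (A.3), the bias in the theorem equals $E(\mathcal K\mathcal R-\gamma^*\mathcal R)$. Since $E(|\gamma^*|\mid X)\le C\epsilon^{-k}$, the case $i=0$ of (A.4) bounds it by $C\epsilon^{-k}\rho^{1+\theta}$.

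Now let $k=d$, $x\in A_j$ and $F\in C^d[0,1]$. By (2.1), the matrix with rows $\partial_t^iD(j\epsilon,u)^\top$, $0\le i<d$, has a bounded inverse. We can thus choose $\beta$ with $|\beta|\le C\|F\|_{C^d}$ so that $F-D^\top\beta$ and its first $d-1$ derivatives vanish at $j\epsilon$. Then $|F-D^\top\beta|\le C\epsilon^d\|F\|_{C^d}$ on $I_j\cup I_{j+1}$, and so
$$\Big|\int\ell_iF\,dt-\beta\Big|\le C\epsilon\|F\|_{C^d},\qquad i=j,\,j+1 .$$
In the second term of (B.2), $\beta$ cancels and the factor $\epsilon$ offsets $1/p_j$. Hence
$$\Big|\int\alpha(t,x)F(t)f_{T|X}(t|x)\,dt\Big|\le C\omega(x)\|F\|_{C^d}.$$
Taking $F=\mathcal R(\cdot,x)$ bounds the bias by $CE\{\omega(X)\|\mathcal R(\cdot,X)\|_{C^d}\}$. By (A.4) and (B.1), this is at most $C\rho^{1+\theta(1-d/q)}$. ∎

## Appendix C: Proofs for Section 4

We suppress the index $l$ and write $\mathbb P$ for the average over the relevant half.

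We use the following consequence of Theorem 5.2 of Chernozhukov, Chetverikov and Kato (2014). Suppose a class $\mathcal F$ has a bounded envelope $F$ and satisfies $\sup_Q\log N\{\xi\|F\|_Q,\mathcal F,L_2(Q)\}\le C\xi^{-2\nu}$ for $0<\xi\le1$, where $\nu<1$. If $\sup_{\mathcal F}\|f\|_P\le\delta\|F\|_P$ with $0<\delta\le1$, then
$$
E\sup_{f\in\mathcal F}|(\mathbb P-P)f|\le C\big(n^{-1/2}\delta^{1-\nu}\|F\|_P+n^{-1}\delta^{-2\nu}\|F\|_\infty\big). \tag{C.1}
$$

The class $\mathcal M$ satisfies this entropy bound with a constant envelope. Indeed, on boxes of side $\xi^{1/q}$ in $t$ and $\xi^{1/s}$ in $u$, every link is within $C\xi$ of a polynomial of bounded degree with bounded coefficients. The sup-norm entropy of the links is thus at most $C\xi^{-1/q-k/s}\log(2/\xi)\le C\xi^{-2\nu}$. Since the links are uniformly Lipschitz, Assumption 4 gives the claim.

Assumption 5 also implies $\rho_n\le n^{-c}$ for large $n$. This follows from $s_n\le Cn^{-c}(1+\rho_n)$ and $\mathcal B(\rho_n)\ge\min(\rho_n,\rho_n^2)$.

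### C.1 Proofs of Theorem 4.1 and Corollary 4.1

*Step 1: the set of fits.* The excess loss $\Lambda_{\tilde m}=(Y-\tilde m)^2-(Y-m)^2$ is Lipschitz in $\tilde m$ and has mean $\|\tilde m-m\|_P^2$. Let
$$W_n=\sup_{\tilde m\in\mathcal M}\frac{|(\mathbb P-P)\Lambda_{\tilde m}|}{\|\tilde m-m\|_P^2+r_n^2}.$$
Applying (C.1) on the balls $\|\tilde m-m\|_P\le2^jr_n$ gives
$$EW_n\le C\sum_{j\ge0}\big\{n^{-1/2}(2^jr_n)^{-1-\nu}+n^{-1}(2^jr_n)^{-2-2\nu}\big\}\to0 .$$
On the event $W_n\le1/8$ we have $-r_n^2/8\le\inf_{\mathcal M}\mathbb P\Lambda_{\tilde m}\le0$, and therefore
$$
\{\tilde m\in\mathcal M:\|\tilde m-m\|_P\le r_n/2\}\subset\mathcal S\subset\{\tilde m\in\mathcal M:\|\tilde m-m\|_P\le2r_n\}. \tag{C.2}
$$
We work on this event from now on. Since $m\in\mathcal S$, we have $\hat d\le d$. Theorem 2.1(ii) with $\rho=2\rho_n$ gives $\hat d\ge d$ and the assertion about $\hat z$. In particular $m\in\mathcal C$.

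*Step 2: the imbalance of $\gamma^*$.* Consider the deterministic class
$$\mathcal F=\{\gamma^*f-\mathcal Kf:\ f=\tilde m-m,\ \tilde m\in\mathcal M_d,\ \|f\|_P\le2r_n\}.$$
By Theorem 2.2, its means are uniformly $o(s_n/\log n)$.

Put $\Gamma=n^{1/2}s_n=h^{-1/2}+\epsilon^{-k}$. The envelope $F=C(|\gamma^*|+\Gamma)$ satisfies $\|F\|_P\asymp\Gamma$ and $\|F\|_\infty\le C\Gamma h^{-1/2}$. For each $Q$, the Cauchy–Schwarz inequality provides a measure $Q'$ of mass at most $C\|F\|_Q^2$ such that $\|\gamma^*f-\mathcal Kf\|_Q^2\le\int f^2dQ'$ for all $f$. So $\mathcal F$ inherits the entropy bound of $\mathcal M$.

Since $E(\gamma_Z^2+\alpha^2\mid X)\le C\Gamma^2\omega(X)$, the bounds (A.4) and (B.1) give
$$
\|\gamma_Zf\|_P+\|\gamma^*f-\mathcal Kf\|_P\le C\Gamma\rho_n^\theta . \tag{C.3}
$$
We may thus apply (C.1) with $\delta=(\log n)^{-2/(1-\nu)}$. The resulting bound is $Cs_n\{(\log n)^{-2}+\delta^{-2\nu}(nh)^{-1/2}\}$. It follows that $\mathcal I(\gamma^*)=o_p(s_n/\log n)$.

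*Step 3: the estimated weights.* Comparing (3.1) at $\hat\gamma$ and at $\gamma^*$ gives
$$
\mathbb P\hat\gamma^2\le\mathbb P\gamma^{*2}+o_p(\Gamma^2)=O_p(\Gamma^2),\qquad \mathcal I(\hat\gamma)=O_p(s_n/\log n). \tag{C.4}
$$
Because $m$ and $\hat m$ both lie in $\mathcal C$,
$$
\big|\Psi(\hat m,\hat\gamma)-\mu_h-\mathbb P\{\hat\gamma(Y-m)\}\big|\le\mathcal I(\hat\gamma)+|(\mathbb P-P)\mathcal Km| . \tag{C.5}
$$
The last term is $O_p(n^{-1/2})$. Condition on the other half and on the treatments and covariates of the current half. Then $\hat\gamma$ is fixed, and $\mathbb P\{\hat\gamma(Y-m)\}$ has mean zero and variance at most $C\mathbb P\hat\gamma^2/n$. Since $h^q=O\{(nh)^{-1/2}\}$, Theorem 4.1 follows.

Under the same conditioning, Hoeffding's inequality shows that $|\mathbb P\{\hat\gamma(Y-m)\}|$ exceeds $2B\{n^{-1}\log(4/\alpha_0)\mathbb P\hat\gamma^2\}^{1/2}$ with probability at most $\alpha_0/2$. A union bound over the two halves, with (C.4) and (C.5), proves Corollary 4.1. ∎

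### C.2 Proof of Theorem 4.2

Now $h\Gamma^2\to1$. We first show that
$$h\,\mathbb P\{(\hat\gamma-\gamma^*)\gamma^*\}=o_p(1). \tag{C.6}$$

Fix $\zeta>0$. By Assumption 6, Lipschitz extension and mollification give a function $\psi$ within $\zeta$ of $1/f_{T|Z}(t_0|\cdot)$ on $\Omega_Z$, with derivatives up to order $s+1$ bounded by a constant $C_\zeta$. Set $\varphi(t,x)=K\{(t-t_0)/h\}\psi\{z(x)\}$. For a small constant $c_\zeta>0$, the link
$$g(t,u)+c_\zeta h^qK\{(t-t_0)/h\}\psi(u)$$
belongs to $\mathcal G_d(2L)$. Also $h^q=o(r_n)$, because $2\nu>1/q$. So $m+c_\zeta h^q\varphi\in\mathcal C$ by (C.2). By (C.4) and Assumption 5(a),
$$
|\mathbb P\{(\hat\gamma-\gamma^*)\varphi\}|\le\frac{\mathcal I(\hat\gamma)+\mathcal I(\gamma^*)}{c_\zeta h^q}=o_p(1).
$$
Moreover, $h\mathbb P(\hat\gamma-\gamma^*)^2=O_p(1)$, and
$$h^{-1}E(\varphi-h\gamma^*)^2\le C(\zeta^2+h^2+h\epsilon^{-2k})$$
with $C$ independent of $\zeta$. Applying the Cauchy–Schwarz inequality and then letting $\zeta\downarrow0$ proves (C.6).

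By (C.4) and (C.6),
$$
h\mathbb P(\hat\gamma-\gamma^*)^2=h(\mathbb P\hat\gamma^2-\mathbb P\gamma^{*2})-2h\mathbb P\{(\hat\gamma-\gamma^*)\gamma^*\}\le o_p(1).
$$
As $h\|\alpha\|_\infty^2\to0$, we obtain $h\mathbb P(\hat\gamma-\gamma_Z)^2=o_p(1)$. The conditional variance bound used after (C.5) now gives $\mathbb P\{(\hat\gamma-\gamma_Z)(Y-m)\}=o_p\{(nh)^{-1/2}\}$. With (C.4) and (C.5), this proves (4.1).

The variables $h^{1/2}\gamma_Z(Y-m)$ are centered, are bounded by $Ch^{-1/2}=o(n^{1/2})$, and have variance $\int K(v)^2V_Z(t_0+hv)\,dv\to R(K)V$. Lindeberg's theorem gives the normal limit.

Finally, (C.3) and $h\mathbb P(\hat\gamma-\gamma_Z)^2=o_p(1)$ imply
$$h\mathbb P\{\hat\gamma(Y-\hat m)-\gamma_Z(Y-m)\}^2=o_p(1).$$
The average $h\mathbb P\{\gamma_Z^2(Y-m)^2\}$ has mean tending to $R(K)V$ and variance $O\{(nh)^{-1}\}$. The variance estimator is therefore consistent. ∎

### C.3 Proofs of Corollaries 4.2 and 4.3

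The inequality $(1+\theta)/4>q/(2q+1)$ is equivalent to $s>2q+q\kappa(2q-1)/(2q+1)$, which holds when $s\ge q(\kappa+2)$. Together with $\nu<1$, this verifies Assumption 5(b) for fixed $\epsilon$ and $r_n=n^{-1/4}$. The stated bandwidth satisfies Assumption 5(a) and $(nh)^{1/2}h^q\to0$. Corollary 4.2 then follows from Theorem 4.2.

For Corollary 4.3, the ratio $\rho_n^{1+\theta(1-d/q)}/s_n$ is increasing in $1/\epsilon$. At $\epsilon=n^{-\tau}$, it tends to zero polynomially by (4.2). This verifies Assumption 5(b), and Theorem 4.1 gives (4.3). ∎

## Appendix D: Proof of Theorem 5.1

*The design.* Let the coordinates of $X$ be independent. Let $U=(X_1,\dots,X_d)$ be uniform, and let $S=X_{d+1}$ have density $1$ or $x+1/2$, chosen so that $E(t_0-S)^d\ne0$. The first choice works unless $d$ is odd and $t_0=1/2$, and the second works in that case. Given $X$, let $T$ be uniform on $[S-2\epsilon,S+2\epsilon]\cap[0,1]$. Up to endpoints, take $A_j=\{S\in I_j\}$, with $\{S\in I_J\}$ added to $A_{J-1}$.

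For a regression function with $|m|\le B/2$, let $Y(t)=B\,\mathrm{sign}\{m(t,X)-BW\}$, where $W$ is independent of $(T,X)$ and uniform on $[-1,1]$. Then $Y(t)$ has conditional mean $m(t,X)$. The Kullback–Leibler divergence between the samples generated by two such functions $m_1$ and $m_2$ is at most $Cn\|m_1-m_2\|_P^2$.

*The alternatives.* Put $g_0(t,u)=\sum_{i=1}^du_it^{i-1}$, and define $\beta(S)\in\mathbb R^d$ by
$$g_0\{t,\beta(S)\}=t^d-(t-S)^d .$$
Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)^d$. For small $\lambda\ge0$, define $g_\lambda$ and $Z_\lambda=z_\lambda(X)$ by
$$g_\lambda(t,u)=g_0(t,u)+\lambda\chi(u)t^d,\qquad Z_\lambda+\lambda\chi(Z_\lambda)\beta(S)=U .$$
Call the resulting law $P_\lambda$.

We check that $P_\lambda\in\mathcal P_n$. The map $u\mapsto u+\lambda\chi(u)\beta(S)$ is a diffeomorphism of the cube. Thus $z_\lambda$ is well defined and within $O(\lambda)$ of $z_0$ in $C^r$. Hence $z_\lambda\in\mathcal Z_d$ and $g_\lambda\in\mathcal G_d(L)$ for small $\lambda$. Given $S$, the variable $Z_\lambda$ has density $1+\lambda\nabla\chi(u)^\top\beta(S)$ on the cube, which verifies Assumptions 2 and 3.

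The density of $S$ given $Z_\lambda=u$ is bounded and jointly Lipschitz, and differs from the marginal density of $S$ by $O(\lambda)$. For small $\epsilon$ and $t$ near $t_0$, $f_{T|Z}(t|u)$ is its average over $[t-2\epsilon,t+2\epsilon]$. For $\epsilon$ bounded below, $f_{T|Z}(t|u)$ is its integral over the truncated window against a bounded factor. Assumption 6 holds in either case, and $f_{T|Z}=f_T+O(\lambda)$.

Substitution gives
$$
m_\lambda(t,X)-m_0(t,X)=\lambda\chi(Z_\lambda)(t-S)^d. \tag{D.1}
$$
Since $|T-S|\le2\epsilon$, the divergence between the samples is at most $Cn\lambda^2\epsilon^{2d}$. On the other hand, $\mu(t_0)$ changes by $\lambda\{c_1+O(\lambda)\}$, where $c_1=E\chi(U)\,E(t_0-S)^d\ne0$.

*Part (i).* Take $\lambda=c\min(1,n^{-1/2}\epsilon^{-d})$ with $c$ small. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. Under one of them, any estimator therefore errs by at least $|c_1|\lambda/4$ with probability at least $1/4$.

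For the other term, keep $z_0$ and add $ch_0^q\chi_0\{(t-t_0)/h_0\}$ to $g_0$. Here $h_0=n^{-1/(2q+1)}$, and $\chi_0$ is a smooth bump with $\chi_0(0)=1$. The link remains in $\mathcal G_d(L)$. The density of $T$ is bounded, so the divergence is at most $Cc^2$, while the target changes by $cn^{-q/(2q+1)}$. The same argument applies, and the larger of the two bounds gives (i).

*Part (ii).* Pass to a subsequence on which $\epsilon^{2d}\le Ch$, and take $\lambda=c(nh)^{-1/2}$. For small $c$, the total variation distance is again at most $1/2$.

Let $\gamma_\lambda$ and $\mu_{h,\lambda}$ denote $\gamma_Z$ and $\mu_h$ under $P_\lambda$. Write $O_\lambda=\mu_{h,\lambda}+\mathbb P_n\{\gamma_\lambda(Y-m_\lambda)\}$, where $\mathbb P_n$ is the full-sample average. Then
$$
O_\lambda-O_0=(\mu_{h,\lambda}-\mu_{h,0})+\mathbb P_n\{(\gamma_\lambda-\gamma_0)(Y-m_0)\}-\mathbb P_n\{\gamma_\lambda(m_\lambda-m_0)\}.
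$$
The first term is $\lambda\{c_1+o(1)\}$. Under $P_0$, the second is $O_p\{\lambda(nh)^{-1/2}\}$, because $|\gamma_\lambda-\gamma_0|\le C\lambda|K_h(T-t_0)|$. The third is $O_p(\lambda\epsilon^d)=o_p(\lambda)$ by (D.1).

Suppose that $\tilde\mu$ had the oracle expansion under both sequences. The event $\{|\tilde\mu-O_\lambda|\le|c_1|\lambda/2\}$ would then have probability tending to one under $P_\lambda$ and to zero under $P_0$. This contradicts the total variation bound. ∎

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* 80, 597–623.

Benkeser, D., Cai, W. and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. *Statistical Science* 35, 484–495.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *The Annals of Statistics* 42, 1564–1597.

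Choi, C. F., Tang, Y. and Li, B. (2026). Nonlinear sufficient dimension reduction for causal inference with continuous treatments. arXiv:2610.39422.

Christgau, A. M. and Hansen, N. R. (2024). Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

Colangelo, K. and Lee, Y.-Y. (2025). Double debiased machine learning nonparametric inference with continuous treatments. *Journal of Business & Economic Statistics*.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221, 644–654.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95, 481–488.

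Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *The Annals of Statistics* 49, 3206–3227.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87, 1543–1560.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21(62), 1–54.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B* 79, 1229–1245.

Luo, W., Zhu, Y. and Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. *Biometrika* 104, 51–65.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21(188), 1–86.

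Verdinelli, I. and Wasserman, L. (2026). Causal inference for continuous treatments without positivity. arXiv:2612.43861.

Wu, P. and Fukumizu, K. (2022). β-Intact-VAE: identifying and estimating causal effects under limited overlap. *International Conference on Learning Representations*. arXiv:2110.05225.

Zhang, Y. and Chen, Y.-C. (2025). Doubly robust inference on causal derivative effects for continuous treatments. arXiv:2501.06969.

Zhang, Y., Chen, Y.-C. and Giessing, A. (2024). Nonparametric inference on dose-response curves under positivity violations via integrated derivative effects. arXiv:2405.09003, revised December 2026.
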